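\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Cut}{Cut}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\title[A short proof of the CLT for Fr\'echet means]{Prolonged geodesics and a short proof of the Central Limit Theorem for Fr\'echet means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Central Limit Theorem of Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann for Fr\'echet means on complete Riemannian manifolds with stable cut locus, and in particular on closed manifolds. Two triangle inequalities bound the quadratic coefficient in the law of cosines at the mean. A law of large numbers for this one coefficient then gives the consistency, the rate and the linearization of the sample mean. The proof also shows that two hypotheses of the theorem are redundant.
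\end{abstract}
\maketitle

\section{Introduction}

The Fr\'echet mean takes the place of the expectation for data on a Riemannian manifold. A Central Limit Theorem (CLT) for it goes back to Bhattacharya and Patrangenaru \cite{BP2005}, and was extended by Bhattacharya and Lin in their Omnibus CLT \cite[Theorem 2.2]{BL}. Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann \cite[Theorem A]{EGHT} showed that the Omnibus CLT applies to measures that avoid a neighborhood of the cut locus of their mean, provided that the cut locus is stable. The purpose of this note is to prove their theorem directly.

We first fix the setting. Let $M$ be a complete, connected Riemannian $m$-manifold with distance $\dd$. Let $\mu$ be a probability measure on $M$ with finite Fr\'echet function and unique Fr\'echet mean $q_o$. Let $Y,Y_1,Y_2,\ldots$ be independent with law $\mu$, and let $q_o^n$ be any measurable choice of Fr\'echet sample mean of $Y_1,\ldots,Y_n$. Write $\exp$ for the exponential map at $q_o$, and put
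\[
h_p(v)=\dd(\exp v,p)^2,\qquad p\in M,\quad v\in T_{q_o}M\cong\RR^m .
\]
The hypotheses of \cite{EGHT}, with the labels used there, are as follows.
\begin{itemize}
\item[(A4)] $\EE|\nabla h_Y(0)|^2<\infty$ and $\EE\|\Hess h_Y(0)\|<\infty$.
\item[(A5)] $\EE\sup_{|v|<\varepsilon}\|\Hess h_Y(v)-\Hess h_Y(0)\|\to0$ as $\varepsilon\to0$.
\item[(A6)] The matrix $\Lambda=\EE\Hess h_Y(0)$ is non-singular.
\item[(B)] The cut locus $\Cut(q_o)$ is \emph{topologically stable}: each of its open neighborhoods contains $\Cut(q)$ for all $q$ sufficiently close to $q_o$. (In \cite{EGHT} this is required at every point of $M$.)
\item[(C)] Some neighborhood $W$ of $\Cut(q_o)$ satisfies $\mu(W)=0$.
\end{itemize}
We assume neither (A4) nor (A5), and we use (B) and (C) only through the following consequence.
\begin{itemize}
\item[(E)] There is $r>0$ such that, for $\mu$-a.e.\ $p$, some minimal geodesic from $p$ to $q_o$ is still minimal when prolonged by the length $r$ beyond $q_o$.
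\end{itemize}

\begin{theorem}[CLT for intrinsic Fr\'echet means]\label{T:MAIN}
Let $M$, $\mu$ and $q_o$ be as above, and let $\varphi=\exp^{-1}$ on an open normal neighborhood $U$ of $q_o$. Suppose that \textup{(B)} and \textup{(C)} hold, or that $M$ is closed and \textup{(C)} holds, or, more generally, that \textup{(E)} holds. Then \textup{(A4)} holds. If \textup{(A6)} holds as well, then
\[
\sqrt n\,\bigl(\varphi(q_o^n)-\varphi(q_o)\bigr)\stackrel{\mathcal L}{\longrightarrow}N(0,\Lambda^{-1}C\Lambda^{-1})\quad\text{as }n\to\infty,
\]
where $C$ is the covariance matrix of $\nabla h_Y(0)$.
\end{theorem}

Here $\varphi(q_o)=0$, and we set $\varphi=0$ outside $U$. This convention has no effect on the limit.

The proof in \cite{EGHT} has three layers. The consistency of $q_o^n$ is a separate theorem \cite{Zi,BP2003}. Next, almost all $h_p$ are shown to be $C^2$ on a common ball. Finally, the proof of the Omnibus CLT differentiates under the expectation, expands the first-order condition at $q_o^n$, and uses (A5) to control and invert empirical Hessians at random intermediate points. The approaches in \cite{EH,HLW,Na,Pal} cover measures that we do not treat, but they need empirical process theory in addition to consistency.

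Our proof rests instead on a single identity, the law of cosines
\[
\dd(\exp v,p)^2=|\log p|^2-2\langle\log p,v\rangle+k_p\,|v|^2,
\]
which defines a coefficient $k_p$ depending on $v$. In polar coordinates $k_p$ is continuous up to $|v|=0$, and two triangle inequalities give it an integrable bound. Its sample averages therefore converge uniformly on compact sets. Uniqueness of the mean and (A6) merge into one statement, that the limit is positive, and the theorem follows by comparing values of the sample Fr\'echet function at three points. No consistency theorem, first-order condition for $q_o^n$, empirical Hessian or entropy bound is needed.

The ingredients have a history. The closest work is that of Le Gouic, Paris, Rigollet and Stromme \cite{LPRS}, building on \cite{ALP}, who call $k_p$ the \emph{hugging function}. They deduce rates of convergence from positivity hypotheses on it, much as in Step~2 below, and in non-negative curvature they bound it from below by extending geodesics. Comparing a distance function with the distance to another point on the same geodesic is Calabi's barrier device \cite{Ca}. The completion of the square in Step~3 is classical in M-estimation; see the proof of \cite[Theorem 5.23]{vdV}. Our contribution is to notice that stability bounds $k_p$ on both sides without curvature assumptions, that positivity then comes from compactness in polar coordinates, and that this already yields the limit law.

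Section~\ref{S:MEANS} contains the probabilistic preliminaries and Section~\ref{S:CUT} the geometric ones. Theorem~\ref{T:MAIN} is proved in Section~\ref{S:CLT}. We quote only the classical limit theorems in $\RR^m$ and the textbook facts in Section~\ref{SS:BACKGROUND}.

\section{Fr\'echet means}\label{S:MEANS}

\subsection{Basic definitions}
The \emph{Fr\'echet function} and the \emph{sample Fr\'echet function} are
\[
F(q)=\EE\,\dd(q,Y)^2,\qquad F_n(q)=\frac1n\sum_{j=1}^n\dd(q,Y_j)^2 .
\]
Thus $q_o$ is the only minimizer of $F$, and $q_o^n$ is a minimizer of $F_n$. Averaging the inequalities $\dd(q_o,q_o^n)\le\dd(q_o,Y_j)+\dd(Y_j,q_o^n)$ gives
\begin{equation}\label{E:BOUNDED}
\dd(q_o,q_o^n)\le\sqrt{F_n(q_o)}+\sqrt{F_n(q_o^n)}\le2\sqrt{F_n(q_o)} .
\end{equation}
Accordingly, we let the polar coordinates $(t,u)$ of a vector $v=tu\in T_{q_o}M$ range over the compact set
\[
K=[0,R]\times\sphere^{m-1},\qquad R=2\sqrt{F(q_o)}+1 .
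\]
The supremum norm on $K$ is denoted by $\|\cdot\|_K$.

\subsection{Sample averages}
The following form of the strong law is standard (cf.\ \cite[Theorem 2]{Je}). We include its proof.

\begin{lem}\label{L:LLN}
Let $f_1,f_2,\ldots$ be independent, identically distributed random continuous functions on $K$ with $\EE\|f_1\|_K<\infty$. Then $f=\EE f_1$ is continuous, and almost surely $\bar f_n=\frac1n\sum_{j=1}^nf_j$ converges uniformly to $f$.
\end{lem}

\begin{proof}
Let $\omega_\delta$ denote the modulus of continuity at scale $\delta$. By dominated convergence, $\omega_\delta(f)\le\EE\,\omega_\delta(f_1)\to0$ as $\delta\to0$. If $N$ is a finite $\delta$-net in $K$, then
\[
\|\bar f_n-f\|_K\le\max_N|\bar f_n-f|+\frac1n\sum_{j=1}^n\omega_\delta(f_j)+\omega_\delta(f).
\]
By the scalar strong law, the right side converges almost surely to a limit at most $2\,\EE\,\omega_\delta(f_1)$. Let $\delta\to0$ along a sequence.
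\end{proof}

\section{The cut locus and the law of cosines}\label{S:CUT}

\subsection{Background}\label{SS:BACKGROUND}
Let $w$ be a unit tangent vector at $p\in M$ and $\gamma_w$ the geodesic with initial velocity $w$. The \emph{cut time} $\tau(w)\in(0,\infty]$ is the supremum of all $a$ for which $\gamma_w$ is minimal on $[0,a]$. The points $\gamma_w(\tau(w))$ with $\tau(w)<\infty$ form the \emph{cut locus} $\Cut(p)$. Besides the Hopf--Rinow theorem, we use the following facts; see \cite{Sa}, especially Chapter III, Section 4.
\begin{itemize}
\item[(G1)] The function $\dd^2$ is smooth near the diagonal of $M\times M$.
\item[(G2)] If $0\le a<\tau(w)$, then $q=\gamma_w(a)$ is not in $\Cut(p)$, the minimal geodesic from $p$ to $q$ is unique, and $\dd(\cdot,p)^2$ is smooth near $q$, with gradient $2a\dot\gamma_w(a)$ at $q$.
\item[(G3)] We have $q\in\Cut(p)$ if and only if $p\in\Cut(q)$.
\item[(G4)] The cut time is continuous on the unit tangent bundle $UM$.
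\end{itemize}
For $p\notin\Cut(q_o)$, let $\log p\in T_{q_o}M$ be the unique vector of length $\dd(q_o,p)$ with $\exp(\log p)=p$. It depends continuously on $p$.

\subsection{Stability and prolongation of geodesics}
The next lemma reduces all cases of Theorem~\ref{T:MAIN} to condition (E).

\begin{lem}\label{L:PROLONG}
Conditions \textup{(B)} and \textup{(C)} imply \textup{(E)}. If $M$ is closed, then \textup{(B)} holds.
\end{lem}

\begin{proof}
Choose $r>0$ with $\Cut(q)\subseteq W$ for all $q$ in the ball $B(q_o,2r)$. By (G3), a point $p\notin W$ has no cut point in this ball. A minimal geodesic from $p$ to $q_o$, prolonged by $r$, has therefore not reached its cut time. This is (E).

If $M$ is closed, then $\tau$ is finite, and by (G4) the map $w\mapsto\gamma_w(\tau(w))$ is continuous on the compact space $UM$. The vectors that it sends outside a given open neighborhood of $\Cut(q_o)$ form a compact set. So do their foot points. Since $q_o$ is not among these, neither is any point close to $q_o$. This is (B).
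\end{proof}

\subsection{The law of cosines}
Let $p\notin\Cut(q_o)$. The function $h_p$ is continuous, and by (G2) and (G3) it is smooth near $0$, with $\nabla h_p(0)=-2\log p$. By Taylor's theorem at $0$, there is a unique continuous function $k_p$ on $K$ such that
\begin{equation}\label{E:COSINES}
h_p(tu)=|\log p|^2-2t\langle\log p,u\rangle+t^2k_p(t,u),
\end{equation}
and it satisfies
\begin{equation}\label{E:HESSIAN}
k_p(0,u)=\tfrac12\langle\Hess h_p(0)\,u,u\rangle .
\end{equation}
As a function of $p$, the value $k_p(t,u)$ is continuous if $t>0$, and hence measurable if $t=0$.

\begin{lem}\label{L:BOUND}
If \textup{(E)} holds, then $Y\notin\Cut(q_o)$ almost surely and $\EE\|k_Y\|_K<\infty$.
\end{lem}

\begin{proof}
The first assertion follows from (G2) and (G3). We may decrease the number $r$ in (E). Take it below the injectivity radius at $q_o$ and, by (G1), so small that $h_p(v)$ is smooth in $(v,p)$ near the compact set $\{|v|\le r,\ \dd(q_o,p)\le r\}$. Then
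\[
A=\sup\{\|k_p\|_K:\dd(q_o,p)\le r\}<\infty .
\]
Indeed, for $t\le r$ Taylor's theorem bounds $k_p(t,u)$, and for $r\le t\le R$ the other terms of \eqref{E:COSINES} are bounded.

Now let $p$ be as in (E), with $\ell=\dd(q_o,p)>r$. Write $\log p=\ell e$ and $p_\pm=\exp(\pm re)$, so that $p_-,q_o,p_+,p$ lie in this order on a minimal geodesic. We claim that
\begin{equation}\label{E:SANDWICH}
-\frac{k_{p_-}}{r}\le\frac{k_p}{\ell}\le\frac{k_{p_+}}{r}\qquad\text{on }K .
\end{equation}
Put $x=\exp(tu)$. The triangle inequality gives $\dd(x,p)\le\dd(x,p_+)+(\ell-r)$ and $\ell+r\le\dd(x,p)+\dd(x,p_-)$. Since $\frac{(a+b)^2}{\alpha+\beta}\le\frac{a^2}{\alpha}+\frac{b^2}{\beta}$ for $\alpha,\beta>0$, it follows that
\[
\frac{\dd(x,p)^2}{\ell}\le\frac{\dd(x,p_+)^2}{r}+\ell-r,
\qquad
\ell+r\le\frac{\dd(x,p)^2}{\ell}+\frac{\dd(x,p_-)^2}{r}.
\]
By \eqref{E:COSINES},
\[
\frac{\dd(x,p)^2}{\ell}=\ell-2t\langle e,u\rangle+t^2\,\frac{k_p(t,u)}{\ell},
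\qquad
\frac{\dd(x,p_\pm)^2}{r}=r\mp2t\langle e,u\rangle+t^2\,\frac{k_{p_\pm}(t,u)}{r}.
\]
On substituting, all terms without the factor $t^2$ cancel. This proves \eqref{E:SANDWICH} for $t>0$, and by continuity for $t=0$. Hence $\|k_Y\|_K\le A\max\{1,\dd(q_o,Y)/r\}$ almost surely, and this bound is integrable because $F(q_o)<\infty$.
\end{proof}

\section{The Central Limit Theorem}\label{S:CLT}

\subsection{Proof of Theorem~\ref{T:MAIN}}
By Lemma~\ref{L:PROLONG} we may assume (E). Condition (A4) follows from $\EE|\nabla h_Y(0)|^2=4F(q_o)$, from \eqref{E:HESSIAN} and from Lemma~\ref{L:BOUND}. Assume (A6), and put
\[
\xi_n=\frac1n\sum_{j=1}^n\log Y_j,\qquad\kappa_n=\frac1n\sum_{j=1}^nk_{Y_j},\qquad\kappa=\EE\,k_Y .
\]
By Lemmas~\ref{L:LLN} and~\ref{L:BOUND}, $\kappa$ is continuous and $\|\kappa_n-\kappa\|_K\to0$ almost surely. Averaging \eqref{E:COSINES} gives, for $(t,u)\in K$,
\begin{align}
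F(\exp tu)-F(q_o)&=-2t\langle\EE\log Y,u\rangle+t^2\kappa(t,u),\label{E:F}\\
F_n(\exp tu)-F_n(q_o)&=-2t\langle\xi_n,u\rangle+t^2\kappa_n(t,u).\label{E:FN}
\end{align}

\smallskip
\noindent\emph{Step 1: Positivity of $\kappa$.}
The left side of \eqref{E:F} is non-negative. Dividing by $t$ and letting $t\to0$ gives $\langle\EE\log Y,u\rangle\le0$ for all $u$. Hence $\EE\log Y=0$, and so $\kappa\ge0$. Since $\kappa(0,u)=\frac12\langle\Lambda u,u\rangle$, the non-singular symmetric matrix $\Lambda$ is positive definite. It follows that $\kappa>0$ on the compact set
\[
K_0=\{(t,u)\in K:\dd(q_o,\exp tu)=t\}.
\]
For $t=0$ we have just seen this, and for $t>0$ it follows from \eqref{E:F} and the uniqueness of the mean. Fix $c$ with $0<c<\min_{K_0}\kappa$.

\smallskip
\noindent\emph{Step 2: Comparison of $q_o^n$ with $q_o$.}
Almost surely $\|\kappa_n-\kappa\|_K\to0$, $\xi_n\to0$ and $F_n(q_o)\to F(q_o)$. Fix such an outcome, and write $q_o^n=\exp v_n$ with $|v_n|=\dd(q_o,q_o^n)$. For large $n$, the polar coordinates of $v_n$ lie in $K_0$ by \eqref{E:BOUNDED}, and $\kappa_n\ge c$ on $K_0$. Then \eqref{E:FN} gives
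\[
0\ge F_n(q_o^n)-F_n(q_o)\ge-2|\xi_n||v_n|+c|v_n|^2,
\]
so $|v_n|\le2|\xi_n|/c$. In particular $v_n\to0$, and $v_n=\varphi(q_o^n)$ for large $n$.

\smallskip
\noindent\emph{Step 3: Comparison of $q_o^n$ with $\exp w_n$, where $w_n=2\Lambda^{-1}\xi_n$.}
Keep the same outcome. Let $z_n=t_nu_n$ be any sequence with $t_n=O(|\xi_n|)$. Then $t_n\to0$, so uniform convergence of $\kappa_n$ and uniform continuity of $\kappa$ give $\kappa_n(t_n,u_n)-\kappa(0,u_n)\to0$. Thus \eqref{E:FN} becomes
\begin{align*}
F_n(\exp z_n)-F_n(q_o)&=-2\langle\xi_n,z_n\rangle+\tfrac12\langle\Lambda z_n,z_n\rangle+o(|\xi_n|^2)\\
&=\tfrac12\langle\Lambda(z_n-w_n),z_n-w_n\rangle-\tfrac12\langle\Lambda w_n,w_n\rangle+o(|\xi_n|^2).
\end{align*}
Apply this to $z_n=v_n$ and to $z_n=w_n$. Since $F_n(\exp v_n)\le F_n(\exp w_n)$, we get $\langle\Lambda(v_n-w_n),v_n-w_n\rangle\le o(|\xi_n|^2)$. As $\Lambda$ is positive definite, we have shown that
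\[
\varphi(q_o^n)=2\Lambda^{-1}\xi_n+o(|\xi_n|)\qquad\text{almost surely.}
\]
The vector $2\log Y=-\nabla h_Y(0)$ has mean zero and covariance $C$. By the classical CLT, $2\sqrt n\,\xi_n$ converges in law to $N(0,C)$, and Slutsky's lemma completes the proof. \qed

\subsection{The scope of condition (E)}
We close with two observations that the proof does not use. The first shows that (E) reaches beyond the Omnibus CLT.

\begin{example}[The flat cylinder]
Let $M=(\RR/2\pi\ZZ)\times\RR$. In \cite[Counterexample 4.3]{EGHT}, a measure with unique mean $q_o=(0,y_o)$ is constructed for which there is no ball about $0$ on which almost all $h_p$ are $C^2$. It is carried by $q_o$ and the curves $|x|=\pi-1/y$, $y>1$.

A geodesic in $M$ is minimal as long as its horizontal displacement is at most $\pi$. For $p=(x,y)$ on these curves, the minimal geodesic from $p$ to $q_o$ can therefore be prolonged by
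\[
\dd(q_o,p)\,\frac{\pi-|x|}{|x|}\ge\frac{\max\{\pi-1,|y-y_o|\}}{\pi y},
\]
which is bounded away from zero. Thus (E) holds. Since $\Lambda$ is twice the identity, Theorem~\ref{T:MAIN} gives the CLT for this measure.
\end{example}

\begin{rem}
The length of the prolongation may depend on $p$. Suppose that it is given by a Borel function $s\colon M\to(0,1]$ with $\EE[\dd(q_o,Y)/s(Y)]<\infty$. In the proof of Lemma~\ref{L:BOUND}, take $r\le1$ and $p_-=\exp(-rs(p)e)$. The same computation gives $\|k_p\|_K\le A\max\{1,\dd(q_o,p)/(rs(p))\}$, so the lemma and Theorem~\ref{T:MAIN} remain true. On the unit sphere $\sphere^m$ one can take $s(p)=\min\{1,\pi-\dd(q_o,p)\}$ for $p\neq-q_o$. For $m\ge2$, the integrability condition then holds whenever $\mu$ has a bounded density near $-q_o$.
\end{rem}

\end{document}
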